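# Convergence of Least Squares Functional Learning in Gaussian Noise: A Proof without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem of Perkins, Mareels and Moore for least squares learning of a reconstructable function in white Gaussian noise. The proof rests on one completion of the square. Chebyshev's inequality at a first passage time then gives consistency, and one integration gives the rate. No martingale theory is used.

For noise of covariance $\sigma^2I$, the estimates converge almost surely to the true parameter when the least squares matrix $P_k$ tends to zero. This holds for almost every parameter if the regressors depend on past outputs, and for every parameter if they are exogenous. Under persistence of excitation the squared error is almost surely $O(k^{-1}\log k)$ for every parameter, in either case. An example shows that the words "almost every" cannot be removed.

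## 1 Introduction

Functional learning seeks to recover an unknown function from measurements taken along a trajectory. Perkins, Mareels and Moore [1] study the signal model

$$y_k=\Phi_k'\Theta(x_k)+w_k, \tag{1.1}$$

where $w_k$ is white Gaussian noise. They expand $\Theta$ in known interpolation functions and estimate the coefficient vector $Q$ by recursive least squares.

Their main result, [1, Theorem 4.2], has two parts. The estimates are strongly consistent if $P_k\to0$. Under persistence of excitation, $P_k^{-1}$ grows linearly and the squared error is $O(k^{-1}\log k)$. Both parts are obtained by quoting general least squares theory. In the consistency result quoted, [1, Theorem 2.2], the parameter is a Gaussian random vector and the noise covariance is the inverse of the least squares weight. The rate applies to a fixed parameter.

The shortest earlier proof of consistency known to us is the Bayesian embedding of Sternby [2], developed in [3][4]. It identifies the estimate as a conditional mean, applies the martingale convergence theorem, and then identifies the limit through the conditional covariance. For deterministic regressors the result is due to Anderson and Taylor [5].

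The rate is a case of the theorem of Lai and Wei [6], and also follows by the method of mixtures [7][8]. The shortest derivation known to us is in [9, Section 3.1]. It uses the fact that the ratio of prior to posterior density is a martingale [10], together with Ville's maximal inequality.

We keep the Bayesian viewpoint of [2] and the density ratio of [9][10], and remove the martingale theory from both arguments. There are two observations.

- For consistency, it is unnecessary to show first that a limit exists. An inconsistent estimate must at some time lie well outside a rational ball containing $Q$, although $P_k$ is already small. Chebyshev's inequality at the first such time shows that this is improbable.
- For the rate, only the mean of the density ratio at each fixed time is needed.

Thus the martingale convergence theorem and the maximal inequality are neither cited nor reproved. Beyond the Gaussian density, the proof uses only Chebyshev's inequality and the Fubini–Tonelli theorem.

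Section 2 sets out the model and, for completeness, gives a short proof of the excitation criterion that accompanies the main theorem in [1]. Section 3 proves the main theorem. Section 4 gives an example showing that its first part cannot hold for every fixed parameter, and Section 5 concludes.

## 2 Preliminary Definitions and Theorems

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm.

### 2.1 Signal Model and Reconstructability

In (1.1), let $y_k\in\mathbb R^p$ and let $\Phi_k$ be an $m\times p$ matrix. Let $K(x)=(K_1(x),\dots,K_n(x))'$ be the vector of interpolation functions.

**Definition 2.1** *The function $\Theta$ is reconstructable if $\Theta(x)=\sum_{i=1}^nK_i(x)q_i$ for some $q_1,\dots,q_n\in\mathbb R^m$.*

In this case, with $Q=(q_1',\dots,q_n')'$, the model becomes

$$y_k=\Psi_k'Q+w_k,\qquad \Psi_k=K(x_k)\otimes\Phi_k . \tag{2.1}$$

The probabilistic assumptions are as follows.

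**(A1)** The $w_k$ are independent $N(0,\sigma^2I)$ vectors, with $\sigma>0$.

**(A2)** $\Psi_k$ is a measurable function of $y_1,\dots,y_{k-1}$ and of a random element $\xi$ that is independent of the noise sequence. This function and the law of $\xi$ are the same for all values of $Q$.

Here $\xi$ collects the initial conditions, the external signals and any randomization. Assumption (A2) permits autoregression and arbitrary causal feedback, including feedback through the estimates. The regressors are termed *exogenous* if they depend on $\xi$ alone.

### 2.2 Persistence of Excitation

**Definition 2.2** *A sequence $\Psi_k$ is persistently exciting if there are $a,b>0$ and an integer $S\ge1$ such that*

$$aI\le\sum_{k=l}^{l+S-1}\Psi_k\Psi_k'\le bI\qquad\text{for all } l\ge1. \tag{2.2}$$

For random regressors, $a$, $b$ and $S$ may depend on the sample path.

The following deterministic criterion is a version of [1, Theorem 4.1] with explicit constants. It is a means of checking (2.2), and is not used in Section 3.

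**Theorem 2.1** *Let $|K|\le\kappa$, and let $K$ have Lipschitz constant $L$. Suppose that there are $\alpha,\beta,\eta>0$ and integers $M,N\ge1$ such that, for all $j\ge1$,*

$$\alpha I\le\frac1N\sum_{i=0}^{N-1}\Phi_{j+i}\Phi_{j+i}'\le\beta I,\qquad \frac1M\sum_{i=0}^{M-1}K(x_{j+i})K(x_{j+i})'\ge\eta I .$$

*Suppose also that $|x_{j+i}-x_j|\le\varepsilon$ for all $j\ge1$ and $0\le i<N$, where $L\varepsilon<\sqrt{\alpha\eta/\beta}$. Then (2.2) holds with $S=M+N-1$.*

**Proof** Arrange the $n$ blocks of a unit vector $v\in\mathbb R^{mn}$ as the columns of a matrix $V$. Then $\operatorname{tr}V'V=1$ and $\Psi_k'v=\Phi_k'VK(x_k)$. Let $\|\cdot\|$ denote the root mean square over $0\le i<N$ and $l\le j<l+M$. Averaging first in $i$ and then in $j$ gives

$$\|\Phi_{j+i}'VK(x_j)\|\ge\sqrt{\alpha\eta},\qquad \big\|\Phi_{j+i}'V\big(K(x_{j+i})-K(x_j)\big)\big\|\le L\varepsilon\sqrt\beta .$$

By the triangle inequality, $\|\Psi_{j+i}'v\|\ge\rho:=\sqrt{\alpha\eta}-L\varepsilon\sqrt\beta>0$. Each index $k=j+i$ occurs at most $N$ times, so the lower bound in (2.2) holds with $a=M\rho^2$. Since $\Phi_k\Phi_k'\le N\beta I$, the upper bound holds with $b=SN\beta\kappa^2$. ∎

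## 3 Least Squares Convergence

### 3.1 Recursive Least Squares Algorithm

From any fixed $\hat Q_0$ and $P_0=P_0'>0$, the algorithm computes

$$\hat Q_k=\hat Q_{k-1}+P_k\Psi_k\big(y_k-\Psi_k'\hat Q_{k-1}\big),\qquad P_k^{-1}=P_{k-1}^{-1}+\Psi_k\Psi_k' . \tag{3.1}$$

Put $R_k=P_k^{-1}$. Multiplying the first equation by $R_k$ gives $R_k\hat Q_k=R_{k-1}\hat Q_{k-1}+\Psi_ky_k$. Hence

$$R_k=R_0+\sum_{i=1}^k\Psi_i\Psi_i',\qquad R_k\hat Q_k=R_0\hat Q_0+\sum_{i=1}^k\Psi_iy_i, \tag{3.2}$$

and, by (2.1),

$$\hat Q_k-Q=P_kR_0(\hat Q_0-Q)+P_k\sum_{i=1}^k\Psi_iw_i . \tag{3.3}$$

### 3.2 The Convergence Theorem

**Theorem 3.1** *Let $\Theta$ be reconstructable, let (A1) and (A2) hold, and let $\hat Q_k,P_k$ be given by (3.1).*

*(a) For Lebesgue almost every $Q$, we have $\hat Q_k\to Q$ almost surely on the event $\{P_k\to0\}$.*

*(b) If the regressors are exogenous, the same holds for every $Q$.*

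*(c) For every $Q$, almost surely on the event that (2.2) holds, both $\operatorname{tr}P_k^{-1}$ and $\lambda_{\min}(P_k^{-1})$ lie between positive multiples of $k$, and*

$$|\hat Q_k-Q|^2=O(k^{-1}\log k).$$

**Proof** The events in question are jointly measurable in $Q$, $\xi$ and the noise. By Fubini's theorem we may therefore fix $\xi$. When the parameter equals $q$, the data $Y=(y_1,\dots,y_k)$ have density

$$f_k(Y\mid q)=(2\pi\sigma^2)^{-kp/2}\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^k|y_i-\Psi_i'q|^2\Big).$$

Let $g_k$ be the density of $N(\hat Q_k,\sigma^2P_k)$, which depends on $Y$ for $k\ge1$. By (3.2), the logarithms of $g_0(q)f_k(Y\mid q)$ and of $g_k(q)$ both equal $\sigma^{-2}(q'R_k\hat Q_k-\tfrac12q'R_kq)$, up to terms free of $q$. Therefore

$$g_0(q)\,f_k(Y\mid q)=\mu_k(Y)\,g_k(q) \tag{3.4}$$

for some positive function $\mu_k$. Integrating over $q$ and $Y$ shows that $\int\mu_k\,dY=1$.

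*(a)* Draw $Q$ from $g_0$, independently of the noise. By (3.4), its conditional density given $Y$ is $g_k$. Chebyshev's inequality gives

$$\Pr\big(|Q-\hat Q_k|>r\mid y_1,\dots,y_k\big)\le\sigma^2r^{-2}\operatorname{tr}P_k . \tag{3.5}$$

Suppose that $P_k\to0$ but $\hat Q_k\not\to Q$. Choose a rational $r$ with $0<3r<\limsup|\hat Q_k-Q|$, and a rational point $c$ with $|Q-c|<r$. The outcome then belongs to

$$E_{c,r}=\big\{P_k\to0,\ \ |Q-c|<r,\ \ |\hat Q_k-c|>2r\text{ infinitely often}\big\}.$$

There are countably many such events, so it suffices to show that each is null. Fix $c$, $r$ and $\delta>0$, and let

$$\tau=\inf\{k\ge1:\ |\hat Q_k-c|>2r,\ \operatorname{tr}P_k<\delta\}.$$

On $E_{c,r}$ we have $\tau<\infty$ and $|Q-\hat Q_\tau|>r$. The event $\{\tau=k\}$ is determined by $y_1,\dots,y_k$, so (3.5) gives

$$\Pr(E_{c,r})\le\sum_k\Pr\big(\tau=k,\ |Q-\hat Q_k|>r\big)\le\frac{\sigma^2\delta}{r^2}\sum_k\Pr(\tau=k)\le\frac{\sigma^2\delta}{r^2}.$$

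Let $\delta\to0$. Since $g_0>0$ everywhere, Fubini's theorem yields (a).

*(b)* With $\xi$ fixed, the $\Psi_k$ and $P_k$ are deterministic. If $P_k\to0$, the first term on the right of (3.3) tends to zero. The second does not involve $Q$. Hence convergence for one value of $Q$, which (a) supplies, implies convergence for all.

*(c)* Fix any $Q$. By (3.4),

$$\mathbb E\,\frac1{g_k(Q)}=\int\frac{f_k(Y\mid Q)}{g_k(Q)}\,dY=\frac1{g_0(Q)} .$$

So $\sum_k 1/\big(k^2g_k(Q)\big)$ has finite mean, and almost surely $g_k(Q)\ge k^{-2}$ for all large $k$. Taking logarithms,

$$(\hat Q_k-Q)'R_k(\hat Q_k-Q)\le\sigma^2\Big(\log\det\frac{R_k}{2\pi\sigma^2}+4\log k\Big). \tag{3.6}$$

Under (2.2), we have $a\lfloor k/S\rfloor I\le R_k-R_0\le b\lceil k/S\rceil I$. Thus every eigenvalue of $R_k$ lies between positive multiples of $k$. The right side of (3.6) is then $O(\log k)$, and the left side is at least a positive multiple of $k|\hat Q_k-Q|^2$. ∎

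**Remarks:**

1. Theorem 3.1 contains [1, Theorem 4.2]. By (a), consistency holds almost surely on $\{P_k\to0\}$ when $Q$ is drawn from any density, independently of $\xi$ and the noise. This includes the Gaussian law of [1, Theorem 2.2]. Part (c) gives (4.9) and (4.10) of [1]. The allowability of $K$ assumed there is not needed.

2. Taking $\Phi_k=1$ gives the basis function result [1, Theorem 3.2]. Least squares with weights $W_k$ and noise covariances $\sigma^2W_k^{-1}$ is covered on replacing $y_k$ by $W_k^{1/2}y_k$ and $\Psi_k$ by $\Psi_kW_k^{1/2}$.

3. The rational point $c$ is what makes (a) short. The first time that $\hat Q_k$ is far from $Q$ cannot be recognized from the data, so (3.5) does not apply at that time. The first time that it is far from $c$ can be recognized. Splitting an event by a first passage time is a classical device, familiar from Kolmogorov's inequality. See [11] for a general use of stopping times to prove almost sure convergence.

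4. Parts (b) and (c) extend to independent noise $w_k\sim N(0,\Sigma_k)$ with any bounded deterministic covariances. Choose $\sigma>0$ with $\Sigma_k\le\sigma^2I$. Take $v_k\sim N(0,\sigma^2I-\Sigma_k)$, independent of each other and of everything else, and put $y_k^\pm=y_k\pm v_k$. By (3.2), $\hat Q_k$ is the average of the two estimates computed from $y^+$ and $y^-$ with the original regressors. It suffices to treat each sign.

   The noise $w_k^\pm=w_k\pm v_k$ satisfies (A1). The sequence $\zeta_k=w_k-\sigma^{-2}\Sigma_kw_k^\pm$ is jointly Gaussian with it and uncorrelated with it, hence independent of it. Denote the true parameter by $Q^*$. Then
   $$y_k=\Psi_k'Q^*+\zeta_k+\sigma^{-2}\Sigma_k(y_k^\pm-\Psi_k'Q^*).$$
   With $Q^*$ treated as a constant, this recursively expresses the regressors through $(\xi,\zeta)$ and the earlier $y^\pm$, as (A2) requires. Parts (b) and (c) hold for this auxiliary model at every parameter value, and in particular at $Q^*$.

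## 4 An Illustrative Example

The statement of [1, Theorem 4.2] does not repeat the assumption, made in the result on which it rests, that $Q$ is random. If it is read as a claim about every fixed $Q$ with autoregressive regressors, its first part is false. That exceptional parameters can occur in the Bayesian embedding is known [12]. The following example places the explosive autoregression of Nielsen [13] and Phillips and Magdalinos [14] within the model (1.1). It plays no part in the proof above.

Take $K(x)=(1-x,\,x)'$ on $[0,1]$. This is allowable in the sense of [1], since $\int_0^1KK'\,dx$ is positive definite. Let

$$x_k=k\bmod2,\qquad \Phi_k=(y_{k-1},y_{k-2})',\qquad q_1=q_2=(0,2)',$$

with $y_0=y_{-1}=0$, $\sigma=1$ and $P_0=I$. Thus $y_k=2y_{k-2}+w_k$. We show that, almost surely, $P_k\to0$ but $\hat Q_k\not\to Q$.

The matrix $R_k$ is block diagonal, with one block for each parity of $k$. Fix $s\in\{1,2\}$, and put $X_t=\Phi_{s+2t}$ and $\nu_t=(w_{s+2t+1},w_{s+2t})'$. Then $X_{t+1}=2X_t+\nu_t$, so

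$$X_t=2^tZ-U_t,\qquad U_t=\sum_{j\ge0}2^{-j-1}\nu_{t+j},\qquad Z=X_0+U_0 .$$

Here $Z$ is a nondegenerate Gaussian vector. Almost surely, $|U_t|+|\nu_t|=O(\log t)$ by the Borel–Cantelli lemma. By the ergodic theorem, almost surely,

$$\frac1T\sum_{t<T}U_tU_t'\to\tfrac13I,\qquad \frac1T\sum_{t<T}U_tw_{s+2t}\to(0,\tfrac12)' .$$

After $T$ updates, the relevant block of $R_k$ is $H=I+\sum_{t<T}X_tX_t'$. The corresponding block of the noise term in (3.3) is $H^{-1}h$, where $h=\sum_{t<T}X_tw_{s+2t}$. Let $v=(v_1,v_2)'$ be a unit vector orthogonal to $Z$. In the orthonormal basis $Z/|Z|,\ v$, the estimates above give

$$H_{11}\sim\tfrac13|Z|^24^T,\qquad H_{22}\sim\tfrac13T,\qquad |H_{12}|+|h_1|=O(2^T\log T),\qquad h_2=-\tfrac12v_2T+o(T).$$

Hence $\det H\sim H_{11}T/3$, and

$$\operatorname{tr}H^{-1}=\frac{H_{11}+H_{22}}{\det H}\to0,\qquad v'H^{-1}h=\frac{H_{11}h_2-H_{12}h_1}{\det H}\to-\tfrac32v_2 .$$

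The first limit, applied to both parities, gives $P_k\to0$. Since $|v_2|=|Z_1|/|Z|\neq0$ almost surely, the second limit and (3.3) give $\hat Q_k\not\to Q$, whatever the initial estimate.

## 5 Conclusion

Both parts of the convergence theorem of [1] follow from the identity (3.4). Integrating it over the parameter, at a first passage time, gives consistency. Integrating it over the data gives the rate. The exceptional null set of parameters cannot be removed in general, but is empty under exogenous regressors or persistent excitation.

Martingale methods give further results that are not part of that theorem and are not claimed here, such as rates for non-Gaussian noise [6] and sharper time-uniform confidence sets [8][9].
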